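# Counting step directions for cones of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a pointed polyhedral cone of dimension $n\ge3$, and let $\mathcal C=\operatorname{cone}\{xx^T:x\in P\}$. Burer and Dong attach a relaxation $\mathcal C(d)$ of $\mathcal C$ to each "step direction" $d\in P$ and show that all directions together recover $\mathcal C$. We ask how many are needed. For fixed $P$ with $n\ge4$, we show that $\varepsilon^{-(n-3)/3}$ directions, times a polylogarithmic factor, approximate $\mathcal C$ to accuracy $\varepsilon$. Likewise, $\lambda^{-(n-3)/2}$ directions, times a polylogarithmic factor, are exact on all matrices whose smallest eigenvalue is at least $\lambda$ times their trace. We prove that both exponents are optimal unless $P$ is simplicial and $n$ is even. Finitely many directions give all of $\mathcal C$ if and only if $n=3$, or $n=4$ and $P$ is simplicial. For $n\le5$ the relaxations are semidefinite programs. The optimal error with $N$ directions is $N^{-3/2+o(1)}$ for $5\times5$ completely positive matrices and $N^{-3+o(1)}$ for the three-dimensional box.

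**Keywords:** Quadratic form, Completely positive matrix, Relaxation, Convergence rate, Semidefinite programming

**Mathematics Subject Classification:** 90C20, 90C22, 90C26

## 1 Introduction

Let $P:=\{x\in\mathbb R^n:Bx\ge0\}$ be a pointed cone with nonempty interior, where $n\ge3$. Linear equations can be eliminated by passing to the span of $P$. A feasible quadratic program $\inf\{x^THx:x\in P,\ x_1=1\}$ becomes linear over the cone
$$\mathcal C:=\operatorname{cone}\{xx^T:x\in P\},$$
whose standard relaxation is $\mathcal D:=\{X\succeq0:BXB^T\ge0\}$.

Burer and Dong [6] strengthen $\mathcal D$ using the boundary of $P$. With $\mathcal C_{\rm bd}:=\operatorname{cone}\{xx^T:x\in\operatorname{bd}P\}$ and a nonzero *step direction* $d\in P$, they define
$$\mathcal C(d):=\left\{\zeta dd^T+dz^T+zd^T+Z\ :\ \begin{pmatrix}\zeta&z^T\\ z&Z\end{pmatrix}\succeq0,\ \ z\in P,\ \ Z\in\mathcal C_{\rm bd}\right\}.\tag{1}$$
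They prove that $\mathcal C\subseteq\mathcal C(d)\subseteq\mathcal D$ and that the intersection of all the cones $\mathcal C(d)$ is $\mathcal C$ [6, Propositions 4 and 6]. When $n\le5$, triangulating the facets of $P$ as in [1] gives a semidefinite representation of $\mathcal C(d)$. In their experiments, a single direction often closes almost the whole gap between $\mathcal D$ and $\mathcal C$.

This paper asks how many directions are needed. For a nonempty finite set $S$ of directions, write $\mathcal C[S]:=\bigcap_{d\in S}\mathcal C(d)$. We study two quantities:

- $N(\varepsilon)$ is the least size of $S$ such that every $X\in\mathcal C[S]$ with $\operatorname{tr}X\le1$ is within distance $\varepsilon$ of $\mathcal C$.
- $M(\lambda)$ is the least size of $S$ such that every $X\in\mathcal C[S]$ with $X\succeq\lambda(\operatorname{tr}X)I$ belongs to $\mathcal C$.

We know of no published bounds on either quantity. Our main result (Theorems 1 and 2) is that
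$$N(\varepsilon)=\varepsilon^{-(n-3)/3+o(1)},\qquad M(\lambda)=\lambda^{-(n-3)/2+o(1)}$$
for every fixed $P$ with $n\ge4$ that is not a simplicial cone of even dimension. The upper bounds hold without this exception. For simplicial cones of even dimension $n\ge6$ we do not determine the exponents. Theorem 3 identifies, in all dimensions, the cones for which finitely many directions are exact.

The first exponent has a geometric explanation. If $X\in\mathcal D$ is at distance $\varepsilon$ from $\mathcal C$, then the directions that cut off $X$ contain a convex set of a definite shape. In a suitable local norm, it has constant extent in three dimensions and thickness of order $\varepsilon^{1/3}$ in the others. Conversely, polygonal sections of $P$ inscribed in a conic produce matrices for which this shape cannot be improved.

Section 2 describes inequalities implied by one direction, and Section 3 proves the three theorems. Sections 4 and 5 specialize them to the orthant and the box and review earlier work on those cases. Our lower bounds concern the cones $\mathcal C[S]$ only, not arbitrary semidefinite relaxations. For $n\ge6$ we make no claim that $\mathcal C(d)$ is tractable.

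### 1.1 Notation and terminology

The rows of $B$ are $b_1^T,\dots,b_m^T$, all nonzero. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathbb B$ for the closed unit ball, $\mathcal S_n$ for the symmetric matrices, and a star for a dual cone. A cone is *simplicial* if it is a linear image of an orthant under an invertible map.

For $Q\in\mathcal S_n$ we put $q(x):=x^TQx$. Thus $Q\in\mathcal C^*$ means that $q\ge0$ on $P$. A *zero* of such a $Q$ is a vector $a\in P$ with $q(a)=0$.

The letters $c$ and $C$ denote positive constants that depend only on $P$ and may change from line to line. All the cones above are equivariant under invertible linear maps. Replacing $P$ by a linear image therefore changes the arguments of $N$ and $M$ by at most constant factors.

## 2 Properties of a Single Step Direction

The cone $\mathcal C$ is closed and has nonempty interior [6, Section 2]. If $Q\in\mathcal C^*$ and $x,y\in P$, then nonnegativity of $q$ on $\operatorname{cone}\{x,y\}$ gives
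$$x^TQy<0\quad\Longrightarrow\quad q(x)q(y)\ge(x^TQy)^2.\tag{2}$$
In particular, $Qa\in P^*$ for every zero $a$.

Our basic estimate says that $\mathcal C(d)$ implies the inequality $\langle Q,X\rangle\ge0$ when $Qd\in P^*$, and that the loss is quadratic when this condition fails slightly.

**Lemma 1.** *Let $Q\in\mathcal C^*$ and $X\in\mathcal C(d)$.*

*(i) If $Qd\in P^*$, then $\langle Q,X\rangle\ge0$.*

*(ii) If $Qd-u\in P^*$ and $\alpha:=q(d)-2u^Td>0$, then $\langle Q,X\rangle\ge-u^TXu/\alpha$.*

*Proof.* With $(\zeta,z,Z)$ as in (1), we have $\langle Q,X\rangle\ge\zeta q(d)+2z^TQd$, which gives (i).

For (ii), put $x:=z+\zeta d$. Then
$$\langle Q,X\rangle\ge\zeta q(d)+2z^Tu=\zeta\alpha+2x^Tu.$$
The matrix $\left(\begin{smallmatrix}\zeta&x^T\\x&X\end{smallmatrix}\right)$ is congruent to the block matrix in (1), so it is positive semidefinite. Evaluating it at $(\alpha,u)$ gives $\zeta\alpha^2+2\alpha x^Tu+u^TXu\ge0$. ∎

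Part (i) has a converse when there are enough zeros.

**Proposition 1.** *Suppose $Q\in\mathcal C^*$ is not positive semidefinite and its zeros span $\mathbb R^n$. Then $Q\in\mathcal C(d)^*$ if and only if $Qd\in P^*$.*

*Proof.* Suppose $z^TQd<0$ for some $z\in P$. An interior zero would make $Q$ positive semidefinite, so all zeros lie on $\operatorname{bd}P$. Hence there is a positive definite $Y\in\mathcal C_{\rm bd}$ with $\langle Q,Y\rangle=0$. For $s>0$, the matrix
$$X:=Y+s(dz^T+zd^T)+s^2(z^TY^{-1}z)\,dd^T$$
belongs to $\mathcal C(d)$, and $\langle Q,X\rangle<0$ for small $s$. The other implication is Lemma 1(i). ∎

Copositive matrices with a single negative or a single positive eigenvalue were studied in [13]. We need the following routine consequence of the S-lemma, for which we claim no novelty.

**Lemma 2.** *If $Q\in\mathcal C^*$ has at most one negative eigenvalue, then $Q\in\mathcal D^*$.*

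*Proof.* We may assume there is exactly one. Then $\{q<0\}$ is the union of two opposite open convex cones, both disjoint from $P$. Separating each from $P$ gives nonzero $\ell_1,\ell_2\in P^*$ such that $(\ell_1^Tx)(\ell_2^Tx)<0$ whenever $q(x)<0$. This product is positive on $\operatorname{int}P$. By the S-lemma [18],
$$Q-\theta(\ell_1\ell_2^T+\ell_2\ell_1^T)\succeq0$$
for some $\theta\ge0$. Each $\ell_j$ is a nonnegative combination of the $b_i$, so $Q\in\mathcal D^*$. ∎

## 3 Upper and Lower Bounds

Sections 3.1 and 3.2 construct good sets of directions. Sections 3.3–3.5 prove the matching lower bounds, and Section 3.6 treats finite exactness.

### 3.1 The directions that cut off a given matrix

For $g\in\operatorname{int}P$, we use the Dikin norm of interior-point theory [15]:
$$\|x\|_g^2:=\sum_{i=1}^m\left(\frac{b_i^Tx}{b_i^Tg}\right)^2 .$$

**Proposition 2.** *Let $X\in\mathcal D\setminus\mathcal C$ with $\operatorname{tr}X\le1$. Put $\varepsilon:=\operatorname{dist}(X,\mathcal C)$, $\lambda:=\lambda_{\min}(X)$ and $\delta:=\max\{\varepsilon,\lambda\}$. There are a point $g\in\operatorname{int}P$, with $b_i^Tg\ge c\sqrt\delta\,|g|$ for all $i$, and a convex set $\Gamma$, with the following properties in the norm $\|\cdot\|_g$:*

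*(i) $\Gamma$ lies within distance $1/2$ of $g$, and $X\notin\mathcal C(d)$ for every $d\in\Gamma$;*

*(ii) $\Gamma$ contains the ball of radius $c\max\{\varepsilon^{1/3},\lambda^{1/2}\}$ about $g$;*

*(iii) $\Gamma$ contains a three-dimensional simplex of volume at least $c$.*

*Proof.* Fix $W\in\operatorname{int}\mathcal C$, which is necessarily positive definite. Let $t$ be the least number with $Y:=X+tW\in\mathcal C$. Then $c\varepsilon\le t\le C$. Choose $Q\in\mathcal C^*$ with $\langle Q,Y\rangle=0$ and $\langle Q,W\rangle=1$. Thus $|Q|\le C$ and $\langle Q,X\rangle=-t$. By Lemma 2, $Q$ has at least two negative eigenvalues.

Write $Y=\sum_ka_ka_k^T$ with $a_k\in P$ and at most $n(n+1)/2$ terms. Each $a_k$ is a zero of $Q$. Define $g:=\sum_ka_k$. Then $|g|\le C$ and
$$b_i^Tg\ge(b_i^TYb_i)^{1/2}\ge c\sqrt\delta.$$

Now change coordinates so that $\|\cdot\|_g$ is the Euclidean norm. The change has bounded inverse because $|g|\le C$. Hence we still have
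$$|Q|\le C,\qquad Y\succeq X\succeq0,\qquad Y\succeq c\max\{t,\lambda\}I.$$
The definition of the norm gives
$$g+\mathbb B\subseteq P\subseteq P^*,\qquad |a_k|\le|g|=\sqrt m.$$
The first inclusion implies $|y|\le g^Ty$ for all $y\in P^*$.

Put $\gamma:=q(g)$. Applying the last inequality to $y=Qa_k$, and using $q(g+v)+q(g-v)\ge0$ for $v\in\mathbb B$, we obtain
$$\sum_k|Qa_k|\le\gamma,\qquad Q\succeq-\gamma I,\qquad \gamma^2\ge\operatorname{tr}(QYQ)\ge ct|Q|^2.\tag{3}$$
In particular $\gamma>0$. Define
$$\mathcal E:=\{u:|u|\le\gamma,\ u^TYu\le t\gamma\},\qquad V:=\{v\in\mathbb B:Q(g+v)\in P^*+\mathcal E\},$$
$$r:=\min\left\{1,\sqrt{t/\gamma},\sqrt{\gamma/|Q|}\right\},\qquad\Gamma:=g+\kappa(V+r\mathbb B),$$
where $\kappa\le1/4$ is a small constant. The set $V$ is compact and convex, and it contains $0$.

*Proof of (i).* Let $d=g+\kappa(v+h)$, where $v\in V$ and $|h|\le r$. Choose $u\in\mathcal E$ with $Q(g+v)-u\in P^*$, and put $u':=\kappa(u+Qh)$. Since $Qg\in P^*$, we have $Qd-u'\in P^*$. By (3),
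$$q(d)-2u'^Td=q(g+\kappa v)-\kappa^2q(h)-2\kappa u^Td\ge(1-C\kappa)\gamma\ge\gamma/2$$
and
$$u'^TXu'\le u'^TYu'\le2\kappa^2(t\gamma+r^2\gamma^2)\le4\kappa^2t\gamma.$$
If $X\in\mathcal C(d)$, then Lemma 1(ii) gives $\langle Q,X\rangle\ge-8\kappa^2t>-t$, a contradiction.

*Proof of (ii).* The ellipsoid $\{\sum_k\theta_ka_k:|\theta|\le1\}=Y^{1/2}\mathbb B$ contains $c\sqrt\lambda\,\mathbb B$. Each of its points $v$ satisfies $Q(g+v)\in P^*$. Hence $V\supseteq c\sqrt\lambda\,\mathbb B$.

By (3), $\sqrt{\gamma/|Q|}\ge ct^{1/4}\ge ct^{1/3}$. So if $\gamma\le t^{1/3}$, then $r\ge ct^{1/3}$ and we are done.

Suppose $\gamma>t^{1/3}$. We show that $\max_{v\in V}\omega^Tv\ge ct^{1/3}$ for every unit vector $\omega$, which gives $V\supseteq ct^{1/3}\mathbb B$. The minimax theorem [20], applied to the bilinear Lagrangian on $(\mathbb B\times\mathcal E)\times P$, yields
$$\max_{v\in V}\omega^Tv=\inf_{w\in P}\left\{|\omega+Qw|+g^TQw+\max_{u\in\mathcal E}w^Tu\right\}.$$
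All three terms are nonnegative. Suppose their sum is at most $s$ for some $w\in P$, where $0<s\le1/4$. It suffices to show $s\ge ct^{1/3}$.

Put $y:=Qw$, so that $3/4\le|y|\le5/4$. The point $x:=g-y/|y|$ lies in $P$ and satisfies $x^TQw\le-1/2$. Since $q(x)\le C$, (2) gives $q(w)\ge c$.

The numbers $a_k^Ty$ are nonnegative and sum to at most $s$, so $y^TYy\le s^2$. Hence $\theta y\in\mathcal E$ for $\theta:=\min\{\gamma/2,\sqrt{t\gamma}/s\}$. The third term now gives $s\ge\theta q(w)\ge c\theta$. Therefore
$$s\ge c\min\{\gamma,(t\gamma)^{1/4}\}\ge ct^{1/3}.$$

*Proof of (iii).* Put $A:=Q/\gamma$. The set $V$ contains every $v\in\mathbb B$ with $Av\in P^*$. So it suffices to find three such vectors spanning a parallelepiped of volume at least $c$.

Since $\sum_{k,l}a_k^TAa_l=1$, two of the zeros, say $x$ and $y$, satisfy $\beta:=x^TAy\ge c$. Let
$$Jv:=\beta^{-1}\big((y^TAv)\,x+(x^TAv)\,y\big)$$
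be the $A$-orthogonal projection onto their span. By (3), $|Ax|,|Ay|\le1$, so
$$|Jv|\le C\min\{|v|,|Av|\}.$$
The same formula bounds the coefficients of any $v\in\operatorname{span}\{x,y\}$ by $C|v|$. Thus $x$ and $y$ span a parallelogram of area at least $c$.

It remains to find $w\ne0$ with $Aw\in P^*$ and $|w-Jw|\ge c|w|$. Indeed, $|w-Jw|$ is at most $C$ times the distance from $w$ to $\operatorname{span}\{x,y\}$. If $A$ is singular, any nonzero $w\in\ker A$ will do.

Otherwise, consider the span of the eigenvectors of $A$ with negative eigenvalues. It has dimension at least two, so it contains a unit vector $v$ with $(x-y)^TAv=0$. Since $A\succeq-I$, we have $|Av|\le1$. Write $Jv=\theta(x+y)$ and $v':=v-Jv$. Then
$$0>v^TAv=2\beta\theta^2+v'^TAv'\ge2\beta\theta^2-|v'|^2.$$
It follows that $1\le|Jv|+|v'|\le C|v'|$.

The vectors $w_\pm:=A^{-1}g\pm v$ satisfy $Aw_\pm\in g+\mathbb B\subseteq P^*$ and $|Jw_\pm|\le C$. One of them has $|w-Jw|\ge|v'|\ge c$, and hence $|w-Jw|\ge c|w|$. ∎

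### 3.2 A grid of directions

**Theorem 1.** *Let $n\ge4$. For $0<\varepsilon,\lambda\le1/2$,*
$$N(\varepsilon)\le C\varepsilon^{-(n-3)/3}\log^{n-1}(1/\varepsilon),\qquad M(\lambda)\le C\lambda^{-(n-3)/2}\log^{n-1}(1/\lambda).$$

*Proof.* Let $(\delta,\rho)$ be $(\varepsilon,\varepsilon^{1/3})$ or $(\lambda,\lambda^{1/2})$. Consider a matrix $X\in\mathcal D\setminus\mathcal C$ with $\operatorname{tr}X\le1$ and, respectively, $\operatorname{dist}(X,\mathcal C)\ge\varepsilon$ or $\lambda_{\min}(X)\ge\lambda$. We construct a set $S$, independent of $X$, that meets a positive multiple of the set $\Gamma$ of Proposition 2. Since $\mathcal C(d)$ is unchanged by scaling $d$, this proves $X\notin\mathcal C[S]$.

Scale $g$ and $\Gamma$ so that $|g|=1$. Sort the rows of $B$ by increasing $b_i^Tg$, and greedily select a basis $\{b_j:j\in I\}$. Every $b_i$ is then a combination, with bounded coefficients, of basis rows $b_j$ with $b_j^Tg\le b_i^Tg$. Consequently $\|x\|_g$ agrees up to constant factors with $\max_{j\in I}|b_j^Tx|/b_j^Tg$.

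Define the *type* of $g$ to be $I$ together with the integers $k_j:=\lfloor\log_2b_j^Tg\rfloor$, $j\in I$. All the $b_j^Tg$ lie in $[c\sqrt\delta,C]$, and the largest is at least $c$. So there are at most $C\log^{n-1}(1/\delta)$ types.

Fix a type and use the coordinates $2^{-k_j}b_j^Tx$. In these coordinates $\Gamma\subseteq[0,3]^n$. Moreover, $\Gamma$ contains the ball of radius $c\rho$ about $g$ and a three-dimensional simplex $\Sigma$ of volume at least $c$.

By the Cauchy–Binet formula, the projection of $\Sigma$ onto some three coordinates has volume at least $c$. Being bounded, this projection contains a cube of side at least $c$. Hence some point of $(\Sigma+g)/2$ has these three coordinates in $c_1\mathbb Z$, for a constant $c_1$. By convexity, the ball of radius $c\rho/2$ about that point lies in $\Gamma$. We may therefore round its other $n-3$ coordinates to $c_2\rho\mathbb Z$ without leaving $\Gamma$.

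For each type and each triple of coordinates, this grid has at most $C\rho^{-(n-3)}$ points in $[0,3]^n$. Let $S$ consist of all such grid points in $P\setminus\{0\}$, together with one arbitrary direction. ∎

### 3.3 A polygonal section

Throughout Sections 3.3–3.5 we make the following assumption.

**Assumption 1.** *We have $n\ge4$, and either $P$ is not simplicial or $n$ is odd.*

We first reduce to a product cone by squeezing $P$ toward its faces, a device that goes back to Benzécri [3]. The distance between two cones is the Hausdorff distance between their intersections with $\mathbb B$.

**Lemma 3.** *There is a pointed polyhedral cone $F\subset\mathbb R^3$ with nonempty interior such that $P_0:=F\times\mathbb R_+^{n-3}$ is a limit of invertible linear images of $P$. If $P$ is not simplicial, then $F$ can be chosen not simplicial.*

*Proof.* The simplicial case is immediate. A polytope of dimension at least three that is both simple and simplicial is a simplex [22]. Hence a nonsimplicial cone of dimension at least four has either a nonsimplicial facet $P'$, or an extreme ray $\mathbb R_+v$ whose quotient $P'=P/\mathbb Rv$ is not simplicial.

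In the first case, choose coordinates $(y,s)$ in which $s\ge0$ defines the facet, and consider $\{(y,s):(y,\tau s)\in P\}$. In the second case, take $y$ in a complement of $v$ and consider $\{(y,s):\tau y+sv\in P\}$.

As $\tau\downarrow0$, the suitably scaled defining inequalities converge to a strictly feasible system defining $P'\times\mathbb R_+$. So the cones converge to $P'\times\mathbb R_+$. Induction on the dimension completes the proof. ∎

Write points of $\mathbb R^n$ as $(p,w)\in\mathbb R^3\times\mathbb R^{n-3}$. We next choose a section of $P_0$ that is inscribed in a conic. The data will be:

- a matrix $R_0\in\mathcal S_3$ with one positive and two negative eigenvalues;
- vectors $p_1,\dots,p_K$, in cyclic order on the boundary of one of the two convex cones forming $\{p:p^TR_0p\ge0\}$;
- an $(n-3)\times3$ matrix $\Lambda_0$ such that
$$\Pi:=\operatorname{cone}\{p_1,\dots,p_K\}=\{p\in F:\Lambda_0p\ge0\}.$$

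Each row of $\Lambda_0$ will define a side of $\Pi$, which we call a *chord*.

*If $F$ is simplicial*, let $\Pi$ be the cone over a regular $n$-gon, so that $K=n\ge5$ is odd. Choose coordinates in which three consecutive sides define $F$. The remaining sides are the chords.

*If $F$ is not simplicial*, let $K=n+1$, and let $p_1,p_2,p_3$ generate consecutive extreme rays of $F$. Choose $p_4$ in the relative interior of the other facet through $p_3$. Choose $p_K$ in the relative interior of the other facet through $p_1$. These five rays are in convex position, so they lie on a quadratic cone of the required kind. Place $p_5,\dots,p_{K-1}$ on the arc from $p_4$ to $p_K$, close enough to $p_4$ to lie in $\operatorname{int}F$. The $j$-th chord joins $p_{j+3}$ to $p_{j+4}$.

In both cases, the subspace $U_0:=\{(p,\Lambda_0p):p\in\mathbb R^3\}$ meets $\operatorname{int}P_0$. The form $p^TR_0p$ is positive on $\Pi$ except on its extreme rays. Scale $p_k$ so that $x_k:=(p_k,\Lambda_0p_k)$ is a unit vector.

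Each $x_k$ lies on exactly two facets of $P_0$. Their normals restrict on $U_0$ to the two sides of $\Pi$ at $p_k$. The tangent functional $R_0p_k$ is a unique combination of these two sides, and both coefficients are positive. Thus there is a unique $\nu_k\in P_0^*$ whose restriction to $U_0$ is $R_0p_k$. We write it as
$$\nu_k=(R_0p_k-\Lambda_0^T\xi_k,\ \xi_k).\tag{4}$$
The $j$-th entry of $\xi_k$ is positive if $p_k$ is an endpoint of the $j$-th chord, and is zero otherwise.

Finally, define a linear map $L$ on pairs $(\Lambda,R)\in\mathbb R^{(n-3)\times3}\times\mathcal S_3$ by
$$L_k(\Lambda,R):=p_k^TRp_k-2\xi_k^T\Lambda p_k,\qquad k=1,\dots,K.$$

**Lemma 4.** *The following hold.*

*(a) The vectors $(p_k,\xi_k)$ span $\mathbb R^n$.*

*(b) Any five of the matrices $p_kp_k^T$ are linearly independent.*

*(c) For each nonzero $p\in\Pi$, the map $(\Lambda,R)\mapsto(L(\Lambda,R),\Lambda p)$ is onto $\mathbb R^K\times\mathbb R^{n-3}$.*

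*Proof.* (a) Suppose $F$ is not simplicial. Then $\xi_1=\xi_2=\xi_3=0$, the vectors $p_1,p_2,p_3$ are independent, and $\xi_4,\dots,\xi_n$ form a nonsingular triangular matrix.

Suppose $F$ is simplicial. By (4), it suffices to show that the $\nu_k$ are independent. In the basis of facet normals they form a cyclic bidiagonal matrix with positive entries. Its determinant is a sum of two positive products, because $n$ is odd.

(b) No three of the $p_k$ are coplanar. Hence a product of two linear forms can be made to vanish at any four of them but not at a fifth.

(c) Suppose $\sum_k\alpha_kL_k(\Lambda,R)+y^T\Lambda p=0$ identically. Then $\sum_k\alpha_kp_kp_k^T=0$, and for each chord $j$,
$$y_jp=2\sum_k\alpha_k(\xi_k)_j\,p_k.$$
The right side involves only the two endpoints of the chord. So if $p_k$ is an endpoint of a chord and $\alpha_k\ne0$, then the smallest face of $\Pi$ containing $p$ is a proper face that contains $p_k$. This holds for at most two indices $k$.

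At most three of the $p_k$ are not endpoints of chords. Thus at most five $\alpha_k$ are nonzero. Part (b) gives $\alpha=0$, and then $y=0$. ∎

### 3.4 Thin valid inequalities

For $\gamma>0$ and parameters $\pi=(\Lambda,R)$ near $\pi_0:=(\Lambda_0,R_0)$, define $Q$ by
$$q(p,w):=p^TRp+\gamma^{-1}|w-\Lambda p|^2.\tag{5}$$
A tilde will denote the rescaled coordinates
$$\tilde x=(p,\xi),\qquad \xi:=(w-\Lambda p)/\gamma,$$
and the corresponding congruence on matrices such as $xx^T$. Note that
$$q(x)=p^TRp+\gamma|\xi|^2,\qquad Qx=(Rp-\Lambda^T\xi,\ \xi).$$

By Lemma 3 we may replace $P$ by a linear image arbitrarily close to $P_0$. Given $\eta>0$, call $(P,\pi,\gamma)$ *admissible* if $P$ is within $\eta$ of $P_0$, $|\pi-\pi_0|\le\eta$, and $\gamma\le\eta$. Until $\eta$ is fixed in Section 3.5, the constants $c,C$ depend only on the configuration of Section 3.3. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over admissible data. We always assume that $\eta$ is small.

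Fix $\bar p\in\operatorname{int}\Pi$ and put $\bar x:=(\bar p,\Lambda\bar p)$. A ball of radius $c$ about $\bar x$ lies in $P$. Therefore
$$\operatorname{dist}(x,\operatorname{bd}P)\le\theta\quad\Longrightarrow\quad x+\beta\bar x\in\operatorname{bd}P\ \text{ for some }|\beta|\le C\theta.\tag{6}$$

Fix disjoint closed balls $\mathcal N_k$ centered at the $x_k$, and let
$$\mu_k(\pi):=\min\{q(x):x\in P\cap\mathcal N_k,\ |x|=1\}.$$

**Lemma 5.** *For admissible data, the following hold.*

*(i) We have $\mu_k=o(1)$. Every minimizer $a_k$ satisfies $a_k=x_k+o(1)$, $Qa_k=\nu_k+o(1)$ and $\tilde a_k=(p_k,\xi_k)+o(1)$.*

*(ii) The map $\mu-L$ is $o(1)$-Lipschitz on $\{\pi:|\pi-\pi_0|\le\eta\}$.*

*(iii) If $\mu(\pi)=0$, then $Q\in\mathcal C^*$.*

*Proof.* The cone $P$ contains $(p,\Lambda p)$ for some $p=p_k+o(1)\bar p$, so $\mu_k\le o(1)$. By (5), unit vectors in $P$ with $q\le o(1)$ can accumulate, as $\eta\to0$, only at points of $P_0\cap U_0$ with $p^TR_0p\le0$. These points are the $x_k$. This proves (iii), as well as $a_k=x_k+o(1)$ and $\mu_k=o(1)$.

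In particular, $a_k$ is interior to $\mathcal N_k$, so it is a local minimizer of $q(x)-\mu_k|x|^2$ on $P$. Hence $\nu:=Qa_k-\mu_ka_k\in P^*$. The restriction of $\nu$ to the graph of $\Lambda$ is $R_0p_k+o(1)$. Thus $c|\nu|\le\nu^T\bar x\le C$, and every limit point of $\nu$ lies in $P_0^*$ and restricts to $R_0p_k$ on $U_0$. By uniqueness, $\nu=\nu_k+o(1)$. The last block of $Qa_k$ is the last block of $\tilde a_k$, which completes (i).

The derivative of $q(x)$ in the direction $(\dot\Lambda,\dot R)$ is $p^T\dot Rp-2\xi^T\dot\Lambda p$. By Danskin's theorem [8], the directional derivative of $\mu_k$ is the least of these values over the minimizers. By (i), it equals $L_k(\dot\pi)+o(1)|\dot\pi|$. Integrating along segments proves (ii). ∎

We can now choose a valid inequality whose zeros lie near a subspace that avoids $S$.

**Lemma 6.** *Let $C_1$ be a constant. For every sufficiently small $\eta$, there are $\gamma_0,c_\eta>0$ and a linear image of $P$ with the following property. If $\gamma\le\gamma_0$ and $S$ consists of at most $c_\eta\gamma^{-(n-3)}$ unit vectors of this cone, then some admissible $\pi$ satisfies $\mu(\pi)=0$ and*
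$$|w-\Lambda p|\ge C_1\gamma\quad\text{for all }(p,w)\in S.\tag{7}$$

*Proof.* By Lemma 5(i), we can choose the image of $P$ and $\gamma_0\le\eta$ so that $|\mu(\pi_0)|\le\eta^2$ for all $\gamma\le\gamma_0$. By Lemma 4(c), $L$ is onto. Let $L^+$ be the inverse of its restriction to $(\ker L)^\perp$.

For $\theta\in\ker L$ with $|\theta|\le\eta/2$, consider the map
$$\chi\mapsto\chi-L^+\mu(\pi_0+\theta+\chi)$$
on the ball of radius $\eta/2$ in $(\ker L)^\perp$. By Lemma 5(ii), it maps this ball into itself and is $o(1)$-Lipschitz in $(\theta,\chi)$. Its fixed point $\chi(\theta)$ is therefore $o(1)$-Lipschitz, and $\pi(\theta):=\pi_0+\theta+\chi(\theta)$ satisfies $\mu(\pi(\theta))=0$.

Suppose $(p,w)\in S$ violates (7) for some $\theta$. Then $p$ is within $o(1)$ of a vector of $\Pi$ with norm in $[c,1]$. By Lemma 4(c) and compactness, $\ker L$ has an $(n-3)$-dimensional subspace on which all singular values of $(\Lambda,R)\mapsto\Lambda p$ are at least $c$.

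Since $\chi$ is $o(1)$-Lipschitz, each translate of this subspace meets the set of violating $\theta$ in a set of diameter at most $C\gamma$. By Fubini's theorem, the violating $\theta$ occupy at most a fraction $C(\gamma/\eta)^{n-3}$ of their ball. A union bound over $S$ completes the proof. ∎

The next lemma shows that, near the face it exposes, $Q$ is essentially the only obstruction to membership in $\mathcal C_{\rm bd}$.

**Lemma 7.** *Let the data be admissible with $\mu(\pi)=0$, and put $Y:=\sum_ka_ka_k^T$. There is a matrix $W$ with $|\tilde W|\le C$ and $c\le\langle Q,W\rangle\le C$. Moreover, $Y+E\in\mathcal C_{\rm bd}$ whenever*
$$|\tilde E|\le c\qquad\text{and}\qquad\langle Q,E\rangle\ge C|\tilde E|^2+o(1)\,\gamma|\tilde E|,\tag{8}$$
*for suitable constants and a suitable nonnegative term $o(1)$.*

*Proof.* No nonzero quadratic form vanishes on three distinct hyperplanes. So we can fix finitely many $v_j\in(\operatorname{bd}\Pi)\times\mathbb R^{n-3}$ such that the $v_jv_j^T$ span $\mathcal S_n$.

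The point with rescaled coordinates $v_j$ is within $o(1)$ of $\operatorname{bd}P$. The rescaled form of $\bar x$ is $(\bar p,0)$. Hence (6) gives $u_j\in\operatorname{bd}P$ with $\tilde u_j=v_j+o(1)$. Put $W:=\sum_ju_ju_j^T$. Then
$$\alpha W+E'\in\mathcal C_{\rm bd}\quad\text{whenever}\quad|\tilde E'|\le c\alpha.\tag{9}$$
The form $p^TR_0p$ is nonnegative at every $v_j$ and cannot vanish at all of them. So $c\le\langle Q,W\rangle\le C$.

Let $\mathcal T_k$ be the $(n-3)$-dimensional subspace orthogonal to $x_k$ and to the two facet normals of $P_0$ at $x_k$. It meets $U_0$ only in $0$. Thus $f\in\mathcal T_k$ is determined by the last block $\xi$ of $\tilde f$, this block is arbitrary, and $|f|\le C\gamma|\xi|$.

We claim that every $E\in\mathcal S_n$ can be written as
$$E=\sum_k\left(s_ka_ka_k^T+f_ka_k^T+a_kf_k^T\right)+\alpha W,\qquad f_k\in\mathcal T_k,\quad|s_k|,|\tilde f_k|\le C|\tilde E|.\tag{10}$$
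In rescaled coordinates, the right side converges as $\eta\to0$ to a fixed linear map of $\alpha$, the $s_k$, and the last blocks of the $\tilde f_k$. It suffices to show that this map is onto.

Let $G\in\mathcal S_n$ annihilate its range. The last block of $G(p_k,\xi_k)$ then vanishes for each $k$. By Lemma 4(a), $G$ is supported on its leading $3\times3$ block. That block vanishes as a form at every $p_k$, so it is a multiple of $R_0$ by Lemma 4(b). Orthogonality to $\sum_jv_jv_j^T$ forces $G=0$, which proves the claim.

In (10) we have $|f_k|\le C\gamma|\tilde E|$. Since $\nu_k^Tf_k=0$, Lemma 5(i) gives $f_k^TQa_k=o(1)|f_k|$. Taking the inner product of (10) with $Q$ yields
$$\alpha\langle Q,W\rangle\ge\langle Q,E\rangle-o(1)\gamma|\tilde E|.\tag{11}$$

There is a constant $c_0$ such that $x_k+f\in P_0$ for all $f\in\mathcal T_k$ with $|f|=c_0$. For these $f$, the point $a_k+f$ is within $o(1)$ of $P$. By convexity and $a_k\in P$, the point $a_k+f_k$ is within $o(1)|f_k|$ of $P$. It is also within $o(1)|f_k|$ of the supporting hyperplane $(Qa_k)^\perp$, and hence of $\operatorname{bd}P$.

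By (6), there are $\beta_k=o(1)\gamma|\tilde E|$ such that $y_k:=a_k+f_k+\beta_k\bar x\in\operatorname{bd}P$. Expanding, we find
$$Y+E=\sum_k(1+s_k)\,y_ky_k^T+\alpha W+E',\qquad|\tilde E'|\le C|\tilde E|^2+o(1)\gamma|\tilde E|.$$
Under (8), each $1+s_k$ is positive. By (11), $\alpha$ is large enough for (9) to apply. ∎

### 3.5 A matrix that survives all given directions

**Theorem 2.** *Under Assumption 1, for $0<\varepsilon,\lambda\le1/2$,*
$$N(\varepsilon)\ge c\,\varepsilon^{-(n-3)/3},\qquad M(\lambda)\ge c\,\lambda^{-(n-3)/2}.$$

*Proof.* Choose constants $\kappa>0$ and $C_1\ge1$ such that, for all admissible data and all $|p|\le1$,
$$\bar x+\kappa\mathbb B\subseteq P,\qquad|\bar p^TRp|\le\kappa C_1/2.$$
By Lemma 4(a), there is $C_2$ with $\sum_k(p_k,\xi_k)(p_k,\xi_k)^T\succeq2C_2^{-1}I$. Let $\sigma\in(0,1)$ be a small constant, to be fixed before $\eta$.

Let $S$ consist of at most $c_\eta\gamma^{-(n-3)}$ unit directions, where $\gamma\le\gamma_0$. Take $\pi$ from Lemma 6, take $Y$ and $W$ from Lemma 7, and define
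$$X:=Y-\sigma^{3/2}\gamma^2W.$$
We show that $X\in\mathcal C(d)$ for each $d=(p,w)\in S$.

Put $h:=w-\Lambda p$, so that $|h|\ge C_1\gamma$ by (7). Define
$$z:=\frac{\sigma\gamma^3}{|h|}\left(\bar p,\ \Lambda\bar p-\kappa\frac h{|h|}\right)\in P,\qquad\zeta:=C_2|\tilde z|^2.$$
Then
$$z^TQd=\frac{\sigma\gamma^3}{|h|}\left(\bar p^TRp-\frac{\kappa|h|}\gamma\right)\le-\tfrac12\kappa\sigma\gamma^2.$$
Also $|\tilde z|\le C\sigma\gamma^2/|h|$ and $|\tilde d|\le C|h|/\gamma$. Hence $|\tilde z||\tilde d|\le C\sigma\gamma$ and $\zeta|\tilde d|^2\le C\sigma^2\gamma^2$.

Let $Z:=X-\zeta dd^T-dz^T-zd^T$ and $E:=Z-Y$. Since $q(d)\le C|\tilde d|^2$, these estimates give
$$|\tilde E|\le C\sigma\gamma,\qquad\langle Q,E\rangle\ge(\kappa\sigma-C\sigma^{3/2})\gamma^2.$$
The right side of the second inequality in (8) is at most $(C\sigma^2+o(1)\sigma)\gamma^2$. Fix $\sigma$ small, and then fix $\eta$ small. Then (8) holds, so $Z\in\mathcal C_{\rm bd}$.

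Moreover, $\tilde Z\succeq C_2^{-1}I$ by Lemma 5(i). Thus $z^TZ^{-1}z\le\zeta$, and the block matrix in (1) is positive semidefinite. This proves $X\in\mathcal C[S]$.

From now on, constants may depend on $\sigma$ and $\eta$. We have $Q\in\mathcal C^*$, $|Q|\le C/\gamma$ and $\langle Q,X\rangle\le-c\gamma^2$. Therefore
$$\operatorname{dist}(X,\mathcal C)\ge c\gamma^3.$$
In addition, $c\le\operatorname{tr}X\le C$, and $\tilde X\succeq cI$ implies $X\succeq c\gamma^2I$. So $N(c\gamma^3)$ and $M(c\gamma^2)$ both exceed $c_\eta\gamma^{-(n-3)}$ for all $\gamma\le\gamma_0$. The remaining range of $\varepsilon$ and $\lambda$ is covered by $N,M\ge1$. ∎

### 3.6 When finitely many directions suffice

**Theorem 3.** *There is a finite set $S$ with $\mathcal C[S]=\mathcal C$ if and only if $n=3$, or $n=4$ and $P$ is simplicial. In these cases $\mathcal C(d)=\mathcal C$ for every direction $d$.*

*Proof.* For simplicial $P$ with $n=4$, Maxfield and Minc [14] proved $\mathcal C=\mathcal D$.

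Let $n=3$ and $Q\in\mathcal C^*$. If $Q$ has at most one negative eigenvalue, then $Q\in\mathcal C(d)^*$ by Lemma 2. Otherwise $Q$ is not positive semidefinite on any plane. By (2), it follows that $Qd\in P^*$, and Lemma 1(i) applies. Thus $\mathcal C(d)=\mathcal C$.

Theorem 2 covers all other cones except the simplicial ones of even dimension $n\ge6$. So let $P=\mathbb R^n_+$. The Horn form
$$(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)$$
is copositive [10]. Following Baumert [2], obtain $Q$ from it by replacing $x_1$ with $x_1+x_6+\dots+x_n$. All entries of $Q$ are $\pm1$, and each column has a negative entry. The zeros $e_i+e_j$ with $Q_{ij}=-1$ span $\mathbb R^n$, because they are the edges of a connected graph containing an odd cycle.

The matrix $Q$ generates an extreme ray of $\mathcal C^*$. To see this, let $Q'\in\mathcal C^*$ vanish at all its zeros. The zeros $e_i+e_j$ force $Q'_{ii}=Q'_{jj}=-Q'_{ij}=:\theta$ whenever $Q_{ij}=-1$, with the same $\theta$ throughout. If $i\ne j$ and $Q_{ij}=1$, there is a zero $e_i+e_j+2e_k$ with $Q_{ik}=Q_{jk}=-1$, and it forces $Q'_{ij}=\theta$.

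Now let $S$ be finite and $D:=\operatorname{Diag}(\tau,\tau^2,\dots,\tau^n)$. For each $d\in S$, the vector $Dd/|Dd|$ tends to a coordinate vector as $\tau\to\infty$. So for large $\tau$, every vector $DQDd$ with $d\in S$ has a negative entry. By Proposition 1, $DQD$ lies in none of the cones $\mathcal C(d)^*$, $d\in S$.

The cones $\mathcal C(d)$ have a common interior point, so $\mathcal C[S]^*=\sum_{d\in S}\mathcal C(d)^*$ by [19, Corollary 16.4.2]. Each summand lies in $\mathcal C^*$, and $DQD$ is extreme in $\mathcal C^*$. Hence $DQD\notin\mathcal C[S]^*$, and $\mathcal C[S]\ne\mathcal C$. ∎

## 4 Completely Positive Matrices

### 4.1 Literature review

For $P=\mathbb R^n_+$, the cone $\mathcal C$ consists of the completely positive matrices, and $\mathcal C=\mathcal D$ exactly when $n\le4$ [14]. For $n=5$, Hildebrand [11] classified the extreme rays of $\mathcal C^*$, and Pfeffer and Samper [17] studied the boundary of $\mathcal C$.

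Bodirsky, Kummer and Thom [4] proved that $\mathcal C^*$, and hence $\mathcal C$, has no semidefinite representation for $n\ge5$. For $n=5$ this already implies that no finite set of directions is exact, but it gives no rate. Other approximation schemes and their accuracy are treated in [5, 9, 16, 21]. They use different families of cones.

For the orthant, the forms (5) have zeros with circulant supports. Hildebrand [12] studied such forms and proved that those having only these $n$ zero rays can be extreme only when $n$ is odd. The same parity condition appears in Lemma 4(a). What Section 3 adds is the quantitative analysis of their nearly semidefinite limit, for general $P$, and its interaction with (1).

### 4.2 Application and examples

For $n=5$, the cone $\mathcal C_{\rm bd}$ is a sum of five copies of the $4\times4$ doubly nonnegative cone. Each direction therefore costs one $6\times6$ and five $4\times4$ semidefinite blocks.

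**Corollary 1.** *For $5\times5$ completely positive matrices and $0<\varepsilon,\lambda\le1/2$,*
$$c\,\varepsilon^{-2/3}\le N(\varepsilon)\le C\varepsilon^{-2/3}\log^4(1/\varepsilon),\qquad c\,\lambda^{-1}\le M(\lambda)\le C\lambda^{-1}\log^4(1/\lambda).$$

Thus the obstruction in [4] disappears for well-conditioned matrices. This has a direct consequence for optimization.

**Corollary 2.** *For $0<\lambda\le1/2$, there is a set $S$ of at most $C\lambda^{-1}\log^4(1/\lambda)$ directions with the following property. Suppose a linear program over the $5\times5$ completely positive cone has an optimal solution $X^*\succ\lambda(\operatorname{tr}X^*)I$. Then the semidefinite program obtained by replacing $\mathcal C$ with $\mathcal C[S]$ has the same optimal value.*

*Proof.* The two feasible sets agree near $X^*$. So $X^*$ is a local, and hence global, optimum of the convex relaxation. ∎

**Example 1.** Table 1 of [6] tests numerically whether $\mathcal C(d)$ implies the inequality given by the Horn matrix $H$. By Proposition 1, it does so exactly when $Hd\ge0$. This holds for $d=(1,1,0,0,0)$, $(1,1,1,1,0)$ and $(1,1,1,1,1)$. It fails for $d=(1,0,0,0,0)$, $(1,0,1,0,0)$ and $(1,1,1,0,0)$. These are precisely the three zero entries and the three negative entries of that table.

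## 5 The Box

### 5.1 Literature review

Let $P$ be the homogenization of $[0,1]^{n-1}$. Anstreicher and Burer [1] proved that $\mathcal C=\mathcal D$ if and only if $n\le3$, and they represented $\mathcal C$ for $n=4$ by triangulating the cube. Burer and Letchford [7] showed that adding the triangle inequalities to $\mathcal D$ does not suffice for $n=4$. On their example, the central step direction alone closes the gap [6, Example 6].

### 5.2 Application

The box is not simplicial, so no parity condition arises.

**Corollary 3.** *For the homogenization of $[0,1]^{n-1}$, with any fixed $n\ge4$,*
$$N(\varepsilon)=\varepsilon^{-(n-3)/3+o(1)},\qquad M(\lambda)=\lambda^{-(n-3)/2+o(1)}.$$

For the three-dimensional box, the best error attainable with $N$ directions is therefore $N^{-3+o(1)}$. In particular, neither the central direction nor any finite set of directions is exact, even though $\mathcal C$ has a semidefinite representation. For the four-dimensional box, the relaxations are still semidefinite programs, and the best error is $N^{-3/2+o(1)}$.

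## 6 Future Directions

Two gaps remain. First, the upper and lower bounds differ by a logarithmic factor, which comes from covering the region near $\operatorname{bd}P$ at all scales. Second, for orthants of even dimension $n\ge6$, we have proved only the upper bounds and the failure of finite exactness. The results of [12] suggest that the exponents there may be different.

One can also pose the counting question for the recursive hierarchy of [6], in which a direction is chosen on every face. Proposition 2 describes the useful directions at one level, but it does not say how the choices at different levels interact.

## References

[1] K. M. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.*, 124:33–43, 2010.

[2] L. D. Baumert. Extreme copositive quadratic forms. *Pacific J. Math.*, 19:197–204, 1966.

[3] J.-P. Benzécri. Sur les variétés localement affines et localement projectives. *Bull. Soc. Math. France*, 88:229–332, 1960.

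[4] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[5] S. Bundfuss and M. Dür. An adaptive linear approximation algorithm for copositive programs. *SIAM J. Optim.*, 20:30–53, 2009.

[6] S. Burer and H. Dong. Separation and relaxation for cones of quadratic forms. *Math. Program.*, 137:343–370, 2013. Numbering follows the manuscript of April 28, 2011.

[7] S. Burer and A. N. Letchford. On nonconvex quadratic programming with box constraints. *SIAM J. Optim.*, 20:1073–1089, 2009.

[8] J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 14:641–664, 1966.

[9] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.*, 12:875–892, 2002.

[10] M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59:329–339, 1963.

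[11] R. Hildebrand. The extreme rays of the 5×5 copositive cone. *Linear Algebra Appl.*, 437:1538–1547, 2012.

[12] R. Hildebrand. Copositive matrices with circulant zero support set. *Linear Algebra Appl.*, 514:1–46, 2017. arXiv:1603.05111.

[13] B. Jargalsaikhan. Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue. *Electron. J. Linear Algebra*, 26:754–761, 2013.

[14] J. E. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.*, 13:125–129, 1962.

[15] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[16] P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

[17] M. Pfeffer and J. A. Samper. The cone of 5×5 completely positive matrices. arXiv:2108.11928.

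[18] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Rev.*, 49:371–418, 2007.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[21] E. A. Yıldırım. On the accuracy of uniform polyhedral approximations of the copositive cone. *Optim. Methods Softw.*, 27:155–173, 2012.

[22] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
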